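# Critical Carbon Sink Prices in an Agricultural Supply Chain with Many Farmers: Existence and Uniqueness among Lipschitz Feedback Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under carbon sink trading, a farmer's revenue contains the product of her own effort and the emission reduction level of the whole supply chain. A high sink price therefore makes emission reduction self-reinforcing. Meng, Cheng, Pu and Li studied such a game with the village merged into one farmer and with affine strategies. We ask which prices the decentralized chain can sustain when both restrictions are removed. We consider one retailer and any number of heterogeneous farmers, all with positive margins and finite profits. Strategies are stationary, nonnegative, locally Lipschitz feedbacks of at most linear growth. In this class we determine exactly when an equilibrium exists. A merged village has one precisely below an explicit price $p^*$. A village with at least two farmers has one precisely up to an explicit price $\bar p\in(p^*,2p^*)$. Below $p^*$ the equilibrium is unique in the whole class, for every village, and all efforts and profits rise with the price. With at least two farmers, a second equilibrium exists just below $\bar p$. It exists on all of $(p^*,\bar p)$ under an explicit condition on the discount and decay rates. The proofs use a Riemann invariant and an indefinite quadratic form of the Hamilton–Jacobi–Bellman system.

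## 1 Introduction

Carbon sink trading pays farmers for the carbon that their practices store. In the model of Meng et al. [1], effort raises the sink earned per unit of output. Effort also raises the emission reduction level of the product, which expands output and makes later effort more profitable. The sink price sets the strength of this loop.

Two simplifications in [1] bear directly on the loop. First, all households of a village are treated as one player. Sinks may be accounted for jointly, but each household still chooses its own effort and benefits from its neighbours' efforts. Second, value functions are assumed to be at most quadratic. The resulting formulas need a certain discriminant to be positive. They do not say whether other equilibria coexist with the computed one, or whether any equilibrium survives when the discriminant is negative.

This paper asks: **which sink prices can an unmerged village sustain, and when does the price determine the outcome?** We study the decentralized game with one retailer and $n\ge1$ heterogeneous farmers. Margins are positive and equilibrium profits are finite. We allow all stationary, nonnegative, locally Lipschitz strategies of at most linear growth. In this class we prove the following.

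- An equilibrium exists if and only if an affine one does. This gives the exact price ceiling. For $n$ equal farms it is $2n/(n+\sqrt{2n-1})$ times the ceiling $p^*$ of the merged village.
- Below $p^*$ there is exactly one equilibrium, however the village is divided. Its efforts and profits increase strictly with the price.
- The bound $p^*$ for uniqueness cannot be raised in general. For $n\ge2$ and an explicit range of discount and decay rates, every price strictly between the two ceilings has at least two equilibria.

### 1.1 Related work

On agricultural sinks, Meng et al. [1] compared decentralized, Stackelberg and centralized decisions for one farmer and one retailer. Charan et al. [2] studied groups of smallholders through cooperative game theory. Our model is the decentralized model of [1] with the village disaggregated.

Linear equilibria of scalar linear-quadratic games are well understood. Lockwood [3] gave conditions for uniqueness among affine strategies. Engwerda [4] characterized when there are no, one or several linear equilibria. Our reduction of the Riccati equations to one scalar equation follows his approach, and we claim no novelty for it. Cavalagli et al. [5] treated discounted linear equilibria in discrete time. Eigruber and Wirl [6] found that linear equilibria can fail to exist under learning by doing, a mechanism close to ours.

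Such results do not settle the nonlinear problem. Tsutsui and Mino [7] and Rowat [8] found continua of nonlinear equilibria in symmetric linear-quadratic games. Jaakkola and Wagener [9] described all symmetric equilibria of a climate game, allowing discontinuous strategies. The closest uniqueness theorem we know is that of Bressan and Priuli [10, Theorem 3]. It concerns two players, a state without decay, and marginal state costs that have one sign and sufficiently small oscillation. Their class allows certain jumps, which ours does not. Our theorem allows any number of asymmetric players, decay, and unbounded marginal rewards, up to an explicit threshold. Decay matters because it can make the equilibrium differential equations singular at interior states.

Our methods borrow three ideas. Bressan and Shen [11] treated scalar games as hyperbolic conservation laws. Riemann invariants given by critical values of a generating function are familiar from reductions of the Benney equations [12]. Our comparison of two equilibria adapts the relative entropy method of Dafermos [13] and DiPerna [14] to an indefinite quadratic form.

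### 1.2 Organization

Section 2 sets up the game. Section 3 states the results. Section 4 evaluates them at the parameters of [1], and Section 5 concludes. The proofs are in Appendices A–D.

## 2 Problem Description and Assumptions

### 2.1 Description of the problem

Player $0$ is a retailer who promotes a low-carbon product. Players $1,\dots,n$ are farmers who reduce emissions and sell sinks at a constant price $p_c\ge0$. Each player maximizes her own profit, discounted at rate $\rho>0$. Sums run over $0,\dots,n$ unless stated otherwise.

### 2.2 Problem assumptions

All parameters below are positive, except that $p_c$ may be zero.

**Assumption 1.** With efforts $E_i\ge0$, the emission reduction level $H\ge0$ obeys $\dot H=\sum\mu_iE_i-\delta H$.

**Assumption 2.** Player $i$ sells $q_iH$ units at margin $p_i$ and pays the effort cost $\lambda_iE_i^2/2$.

**Assumption 3.** Farmer $i$ also sells $(1+\omega_iE_i)q_iH$ units of sink.

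For $n=1$ this is the decentralized game of [1]. To divide its farmer into farms with land shares $\sigma_i$, multiply her coefficients $\mu,\lambda,q$ by $\sigma_i$.

Put $u_i=\mu_iE_i$ and multiply the profit of player $i$ by $\mu_i^2/\lambda_i$. The dynamics and flow profits become

$$\dot H=\sum u_i-\delta H,\qquad L_i(H,u_i)=A_iH+\gamma_iHu_i-\tfrac12u_i^2,$$

with the coefficients in Table 1.

**Assumption 4.** A *strategy* is a locally Lipschitz function $u_i:[0,\infty)\to[0,\infty)$ with $u_i(H)=O(1+H)$. A profile of strategies is an *equilibrium* if the following hold for every player $i$ and every initial level $H$.

- The profit $W_i(H)=\lim_{\tau\to\infty}\int_0^\tau e^{-\rho t}L_i\,dt$ exists and is finite.
- No locally bounded measurable control $u(t)\ge0$, played against the other strategies, gives $\liminf_{\tau\to\infty}\int_0^\tau e^{-\rho t}L_i\,dt>W_i(H)$.

We assume neither regularity of $W_i$ nor convergence of the state.

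**Table 1.** Major notations

| Notation | Definition |
|---|---|
| $A_0$; $A_i$ for $i\ge1$ | $\mu_0^2p_0q_0/\lambda_0$; $\ \mu_i^2(p_i+p_c)q_i/\lambda_i$ |
| $\beta_0$; $\beta_i$ for $i\ge1$ | $0$; $\ \mu_i\omega_iq_i/\lambda_i$ |
| $\beta,\ \sigma_i$ | $\sum\beta_i$, and the share $\beta_i/\beta$ |
| $\gamma_i,\ \Gamma$ | $p_c\beta_i,\ p_c\beta$ |
| $\kappa,\ d$ | $\delta+\rho/2,\ \delta-\Gamma$ |
| $h_i(H)$ | $\max_uL_i(H,u)=A_iH+\gamma_i^2H^2/2$ |

Dividing a village by land shares leaves $\beta$ unchanged.

## 3 Analysis for Differential Game Equilibrium

Define the two critical prices

$$p^*=\frac{\kappa}{2\beta},\qquad \bar p=\frac{2p^*}{1+\chi},\qquad\text{where}\quad \chi=\min_{t\ge0}\Big[\sum_{i=1}^n\sqrt{t^2+\sigma_i^2}-(n-1)t\Big].$$

If $n=1$, then $\chi=1$. If $n\ge2$, then $0<\chi<1$, so $p^*<\bar p<2p^*$. For equal shares, $\chi=\sqrt{2n-1}/n$.

### 3.1 Affine equilibria

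For $v\in\mathbb R^{n+1}$ write $\check v_i=\sum_{j\ne i}v_j$. Define the matrix $C(x)$ by $(C(x)v)_i=x_i\check v_i$. For $x\ge0$ let $\xi(x)$ be its spectral radius. A scalar added to a matrix means that multiple of the identity. For $m\ge0$ put

$$k_i(m)=\sqrt{m^2+\gamma_i^2}-m,\qquad \Phi(m)=\Gamma+m+\sum k_i(m).$$

**Proposition 1.** *Let Assumptions 1–4 hold and let $m>0$ solve $\Phi(m)=\kappa$. Put $k=k(m)$ and $g=\rho/2-m$. If $g+\xi(k)<\rho$, then*

$$\bar u_i(H)=(\gamma_i+k_i)H+b_i,\qquad b=\big(\rho-g-C(k)\big)^{-1}A,$$

*is an equilibrium, and every $b_i$ is positive. The largest root satisfies $g+\xi(k)\le\rho/2$, with strict inequality when $p_c<p^*$.*

### 3.2 The highest sustainable price

Nonlinear strategies do not extend the range of prices at which an equilibrium exists.

**Proposition 2.** *Under Assumptions 1–4, an equilibrium exists if and only if*

- *$n=1$ and $p_c<p^*$, or*
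- *$n\ge2$ and $p_c\le\bar p$.*

### 3.3 Uniqueness

The next statement is our main result.

**Proposition 3.** *Let Assumptions 1–4 hold, with any $n\ge1$, and let $0\le p_c<p^*$. Then the game has exactly one equilibrium, namely that of Proposition 1 for the largest root. At every level $H$, each player's effort and profit are strictly increasing in $p_c\in[0,p^*)$.*

The discriminant in [1, Proposition 1] equals $16\lambda_1^2\kappa(\kappa-2\Gamma)$. So within our class, the decentralized game of [1] has exactly one equilibrium if that discriminant is positive, and none otherwise.

### 3.4 Multiplicity

**Proposition 4.** *Let Assumptions 1–4 hold and let $n\ge2$. There are at least two equilibria for all $p_c<\bar p$ sufficiently close to $\bar p$. If $(n-1)\kappa\le n\rho$, there are at least two for every $p_c\in(p^*,\bar p)$.*

Under this last condition, the price at which the merged village loses its equilibrium is exactly the threshold above which the divided village loses uniqueness.

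## 4 Numerical Analysis

The parameters of [1] give $\rho=0.7$, $\delta=1$ and $\beta=0.36$. Hence $\kappa=1.35$ and $p^*=1.875$. The values below come from the closed formulas.

### 4.1 Impact of the number of farmers

| Number of equal farms | 1 | 2 | 5 | 25 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Ceiling $\bar p$ | 1.875 | 2.010 | 2.344 | 2.930 | 3.286 | 3.750 |

A small farm captures little of the future gain from its effort. This weakens the loop and raises the ceiling.

### 4.2 Impact of $p_c$

For two farms, the condition in Proposition 4 reads $1.35\le1.4$ and is met. With equal shares and $p_c=2$, the roots are $m=0.27$ and $m=0.15$. They give two equilibria, in which $H$ grows at the asymptotic rates $0.08$ and $0.20$. The merged village has no equilibrium at this price.

Section 4.4 of [1] reports that the decentralized farmer's effort and profit reach a peak as $p_c$ rises. By Propositions 2 and 3, no such peak occurs among the equilibria considered here. For $n=1$, both quantities increase until equilibrium ceases to exist.

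## 5 Conclusion

For the decentralized chain under Assumptions 1–4, we reach two conclusions.

- Merging the village understates the highest sustainable price, by a factor that approaches two as the number of equal farms grows.
- Below the merged village's ceiling, restricting attention to affine strategies loses nothing, whatever the number and sizes of the farms.

Several questions remain. For $n\ge2$ we have not decided uniqueness at the two prices $p^*$ and $\bar p$. We also do not know whether multiplicity fills $(p^*,\bar p)$ when $(n-1)\kappa>n\rho$. Discontinuous strategies and the Stackelberg model lie outside our results. Finally, $H$ can grow without bound at high prices, so a model with capacity limits deserves study.

## References

1. T. Meng, Y. Cheng, X. Pu, R. Li. Equilibrium strategies of carbon emission reduction in agricultural product supply chain under carbon sink trading. arXiv:2407.05099 (2024).
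2. G. Charan et al. A cooperative game theoretic model for sustainable, smallholder carbon farming. arXiv:2611.10558 (2026).
3. B. Lockwood. Uniqueness of Markov-perfect equilibrium in infinite-time affine-quadratic differential games. *J. Econ. Dyn. Control* 20 (1996).
4. J. Engwerda. Properties of feedback Nash equilibria in scalar LQ differential games. *Automatica* 69 (2016).
5. C. Cavalagli, A. Bemporad, M. Zanon. Characterization and computation of feedback Nash equilibria in scalar discounted N-player linear quadratic games. arXiv:2606.13087 (2026).
6. M. Eigruber, F. Wirl. Market equilibrium strategies under learning by doing and spillovers. *Energy Economics* 131 (2024).
7. S. Tsutsui, K. Mino. Nonlinear strategies in dynamic duopolistic competition with sticky prices. *J. Econ. Theory* 52 (1990).
8. C. Rowat. Non-linear strategies in a linear quadratic differential game. *J. Econ. Dyn. Control* 31 (2007).
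9. N. Jaakkola, F. Wagener. Markov-perfect equilibria in differential games—with an application to climate policy. *Rev. Econ. Stud.* (2026).
10. A. Bressan, F. S. Priuli. Infinite horizon noncooperative differential games. *J. Differential Equations* 227 (2006); arXiv:math/0505212.
11. A. Bressan, W. Shen. Small BV solutions of hyperbolic noncooperative differential games. *SIAM J. Control Optim.* 43 (2004).
12. J. Gibbons, S. P. Tsarev. Reductions of the Benney equations. *Phys. Lett. A* 211 (1996).
13. C. M. Dafermos. The second law of thermodynamics and stability. *Arch. Ration. Mech. Anal.* 70 (1979).
14. R. J. DiPerna. Uniqueness of solutions to hyperbolic conservation laws. *Indiana Univ. Math. J.* 28 (1979).

## Appendix A: Proof of Proposition 1

The function $\xi$ is continuous and homogeneous of degree one. If $x\ge0$ has at most one positive entry, then $C(x)^2=0$ and $\xi(x)=0$. Otherwise $\xi(x)$ is the unique positive root of

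$$\sum\frac{x_i}{\xi+x_i}=1,\qquad\text{equivalently}\qquad\sum\frac1{\xi+x_i}=\frac n\xi. \tag{1}$$

Indeed, for this root, $(1/(\xi+x_i))_i$ is a positive left eigenvector of $C(x)$ with eigenvalue $\xi$.

With $w=W'$ and $u_i=\gamma_iH+w_i$, the Hamilton–Jacobi–Bellman system is

$$\rho W_i=h_i+w_if-\tfrac12w_i^2,\qquad f=\sum w_j-dH. \tag{2}$$

Here $f$ is the drift of $H$. Differentiating gives

$$(f+C(w))\,w'=(\rho+d)w-h'. \tag{3}$$

The equation $\Phi(m)=\kappa$ says that $g=\sum k_i-d$. For $\bar w=kH+b$, equation (3) therefore reduces to

$$\gamma_i^2=k_i^2+2mk_i,\qquad(\rho-g-C(k))b=A,$$

and both hold. Since $\xi(k)<\rho-g$,

$$b=\sum_{j\ge0}(\rho-g)^{-j-1}C(k)^jA>0. \tag{4}$$

Define $\bar W$ by the right side of (2). Then $\bar W'=\bar w$, so

$$\bar W_i=\tfrac12k_iH^2+b_iH+b_i(\check b_i+b_i/2)/\rho>0. \tag{5}$$

For any effort $u$,

$$L_i(H,u)+\bar w_i\Big(u+\sum_{j\ne i}\bar u_j-\delta H\Big)=\rho\bar W_i-\tfrac12(u-\bar u_i)^2.$$

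Hence every deviation earns at most $\bar W_i(H(0))-e^{-\rho\tau}\bar W_i(H(\tau))\le\bar W_i(H(0))$ on $[0,\tau]$. The strategy $\bar u_i$ attains the first bound, and its terminal term tends to zero because $g<\rho/2$. So $\bar u$ is an equilibrium.

Finally, $\Phi$ is convex, tends to infinity, and satisfies $\Phi'(m)=1-\sum k_i/(m+k_i)$. At the largest root $\Phi'(m)\ge0$, so $\xi(k)\le m$ by (1). If $p_c<p^*$, then $\Phi(0)=2\Gamma<\kappa$ and both inequalities are strict. ∎

## Appendix B: Proof of Proposition 2

We have $\min\Phi=\Gamma(1+\chi)$. For $n=1$ the minimum is attained only at $m=0$. For $n\ge2$ and $p_c>0$ it is attained at a positive $m$. So the conditions of Proposition 2 say exactly that $\Phi=\kappa$ has a positive root, and Proposition 1 gives sufficiency. Necessity needs two lemmas.

**Lemma 1.** *In every equilibrium, $W$ is $C^1$, each $w_i=W_i'=u_i-\gamma_iH$ is strictly positive on $[0,\infty)$, and (2) holds. Moreover,*

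$$W_i(H)\ge\gamma_i^2H^2/(4\kappa). \tag{6}$$

*Proof.* The myopic effort $\gamma_iH(t)$ earns the flow $h_i(H(t))$, and always $H(t)\ge H(0)e^{-\delta t}$. This gives (6).

Let $H_1<H_2\le B$. Starting from $H_2$, player $i$ can play myopically until the state meets the equilibrium path from $H_1$, if it ever does, and then follow $u_i$. Her flow profit is at all times at least that on the path from $H_1$. So $W_i$ is nondecreasing.

Starting from $H_1$, the effort $1+\delta B$ reaches $H_2$ within time $H_2-H_1$. Thus

$$W_i(H_1)\ge e^{-\rho(H_2-H_1)}W_i(H_2)-c_B(H_2-H_1)$$

for a constant $c_B$. So $W_i$ is locally Lipschitz.

At a point $H>0$ of differentiability, deviations over short time intervals give

$$\rho W_i\ge L_i(H,u)+W_i'\Big(u+\sum_{j\ne i}u_j-\delta H\Big)\quad\text{for all }u\ge0,$$

with equality at $u=u_i(H)$. Since $W_i'\ge0$, we get $u_i=\gamma_iH+W_i'$ almost everywhere. Therefore $W_i$ is $C^1$ and (2) holds everywhere.

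Suppose $w_i(H_0)=0$. Then $w_i(f-w_i/2)=\rho W_i-h_i$ vanishes at $H_0$ with derivative $-h_i'(H_0)<0$. Each sign of $f(H_0)$ contradicts this:

- If $f(H_0)=0$, the product is $O((H-H_0)^2)$.
- If $f(H_0)>0$, it is nonnegative just to the right of $H_0$.
- If $f(H_0)<0$, then $H_0>0$ and it is nonpositive just to the left. ∎

In particular $w$ is locally Lipschitz, $w=O(1+H)$, and (3) holds almost everywhere.

**A Riemann invariant.** For $x\ge0$ and $y>0$ define

$$R(x)=\inf_{s>0}s^{-n}\prod(s+x_i),\qquad G(y)=\sum\Big(\frac{\gamma_i^2}{y_i}+y_i\Big)-\frac{n^2}{\sum y_i^{-1}}.$$

The function $R$ is homogeneous of degree one and upper semicontinuous, and $R(x)\ge\sum x_i$.

If $x$ has at least two positive entries, put $y(x)=(x_i+\xi(x))_i$. By (1), the infimum defining $R(x)$ is attained at $s=\xi(x)$. Hence $\partial_i\log R=1/y_i(x)$ for $x>0$. Also by (1),

$$G(y(x))=\sum\gamma_i^2/y_i(x)+\sum x_i+\xi(x). \tag{7}$$

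We can write

$$G(y)=\min_{m\ge0}\Big[\sum\Big(\frac{\gamma_i^2+m^2}{y_i}+y_i\Big)-2nm\Big].$$

The bracket is jointly convex in $(y,m)$, so $G$ is convex. The arithmetic–geometric mean inequality gives

$$G\ge2(\min\Phi-\Gamma). \tag{8}$$

Given an equilibrium, put $x=w/H$ and $r=R(x)$ for $H>0$. Multiply (3) by the left eigenvector $\nabla\log R(w)$ and subtract $(f+\xi(w))/H$. Using (7), we obtain almost everywhere

$$(f+\xi(w))(\log r)'=\rho+2d-G(y(x))-\sum\frac{A_i}{\xi(w)+w_i}. \tag{9}$$

The right side is continuous and $(\log r)'$ is locally bounded. So on an interval where the right side is negative, $f+\xi(w)$ has no zero and $r$ is strictly monotone. Note also that $r\to\infty$ as $H\to0$, since $w(0)>0$.

**Lemma 2.** *Let $p_c>0$. For every equilibrium, every $r_0>\inf r$ and every $\varepsilon>0$, there is $H>0$ at which $r<r_0$ and $G(y(x))<\rho+2d+\varepsilon$.*

*Proof.* Otherwise the right side of (9) is below $-\varepsilon$ on $\{r<r_0\}$. Take a component of this set. Its left endpoint is positive and has $r=r_0$, so $r$ decreases on it. The component is therefore unbounded, and on it $0<f+\xi(w)=O(H)$. Now (9) gives $r\to0$. Hence $w=o(H)$, contradicting (6). ∎

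**The case $p_c>\bar p$.** Here $\min\Phi>\kappa$. By (8), $\inf G>2(\kappa-\Gamma)=\rho+2d$. By Lemma 2 there is no equilibrium.

**The case $n=1$, $p_c=p^*$.** Suppose an equilibrium exists. Here $\rho+2d=2\Gamma$ and

$$\xi(x)=\sqrt{x_0x_1},\qquad r=x_0+x_1+2\xi(x),\qquad G(y(x))=\Gamma^2/y_1+y_1+x_0.$$

The right side of (9) is negative everywhere, so $r$ decreases. If $G(y(x))\to2\Gamma$, then $x_0\to0$ and $y_1\to\Gamma$, so $R(x)\to\Gamma$. Lemma 2 therefore gives $\inf r=\Gamma$. Consequently

$$\rho H/2-2\sqrt{w_0w_1}\le f\le(\rho/2+o(1))H.$$

The upper bound gives $W_0\le A_0\int_0^\infty e^{-\rho t}H(t)\,dt=O(H)$. By (2), $w_0(f-w_0/2)=O(H)$.

Fix a large constant $c$. By the lower bound on $f$, the equality $w_0(H)=c$ is impossible for large $H$. The inequality $w_0>c$ cannot hold for all large $H$, since $W_0=O(H)$. So $w_0$ is bounded, and $f\ge\rho H/2-O(\sqrt H)$.

From a large initial level we then have $H(t)\ge c'e^{\rho t/2}$ with $c'>0$. By (6), $e^{-\rho t}W_1(H(t))$ stays away from zero. But this quantity is the tail of a convergent profit integral, a contradiction. ∎

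## Appendix C: Proof of Proposition 3

Let $p_c<p^*$. Let $m,k,g,b,\bar w,\bar W$ belong to the largest root, so that

$$g+\xi(k)<\rho/2. \tag{10}$$

Let $W,w$ belong to an arbitrary equilibrium. We first show that the two equilibria have the same slopes at infinity. We then show that they coincide.

### C.1 Slopes at infinity

**Lemma 3.** *$w(H)/H\to k$ as $H\to\infty$.*

*Proof.* Let $\Omega=\{y>0:G(y)<\rho+2d\}$, an open convex set. Since $2\Gamma<\rho+2d$, there is $y^0>0$ with $\sum(\gamma_i^2/y_i^0+y_i^0)<\rho+2d$. In particular $y^0\in\Omega$. Let $z\ge0$ be any limit point of $2W/H^2$ as $H\to\infty$.

**Step 1: an upper bound.** We claim that

$$\sum z_i/y_i\le1\quad\text{for all }y\in\Omega. \tag{11}$$

Fix $y\in\Omega$. Put $x=w/H$, $\phi=\sum x_i/y_i$ and $\psi=2H^{-2}\sum W_i/y_i$. Then $H\psi'=2(\phi-\psi)$. Expanding $\sum(x_i+t-\phi y_i)^2/y_i\ge0$ with $t=n\phi/\sum y_i^{-1}$ gives

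$$2\phi\sum x_i-\sum\frac{x_i^2}{y_i}\le\phi^2\Big(\sum y_i-\frac{n^2}{\sum y_i^{-1}}\Big).$$

Summing (2) with weights $2/(y_iH^2)$ now yields $\rho\psi\le F(\phi)+O(1/H)$, where

$$F(\phi)=\sum\frac{\gamma_i^2}{y_i}-2d\phi+\phi^2\Big(\sum y_i-\frac{n^2}{\sum y_i^{-1}}\Big),\qquad F(1)=G(y)-2d<\rho.$$

So for large $H$, $\phi=1$ forces $\psi<1$.

We have $(H^2(\psi-1))'=2H(\phi-1)$. If $\phi>1$ and $\psi\ge1$ at some large $H$, both inequalities persist, and $\liminf\psi\ge1$. Otherwise $H^2(\psi-1)$ eventually decreases whenever it is nonnegative, and $\limsup\psi\le1$.

These two conclusions exclude each other. Indeed, if $\psi\to1$, then $\phi\to1$ along a sequence on which $H\psi'\to0$, and we would get $\rho\le F(1)$.

Since $W=O(H^2)$, each conclusion defines a relatively closed subset of $\Omega$. By connectedness, one of them holds on all of $\Omega$.

To see which, use $Hw_i-w_i^2/(2y_i^0)\le y_i^0H^2/2$. For some $c>0$ this gives

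$$\sum\frac{h_i-w_i^2/2}{y_i^0}+Hf\le\rho\Big(\frac{H^2}2+c\Big).$$

The equilibrium flow profit of player $i$ is $h_i-w_i^2/2$. Discounting and integrating along the equilibrium path gives $\sum W_i/y_i^0\le H^2/2+c$. So $\limsup\psi\le1$ at $y^0$, and (11) follows.

Applied to the affine equilibrium, this argument shows that (11) also holds with $k$ in place of $z$. If $p_c=0$, then $\Omega$ contains all small $y>0$, so $z=0=k$. In Steps 2 and 3 assume $p_c>0$.

**Step 2: a lower bound.** Let $x\ge0$ have at least two positive entries, and write $\xi=\xi(x)$, $y=y(x)$. For nonzero $x'\ge0$ put $t=\sum x_i'/y_i$. Choosing $s=t\xi$ in the definition of $R$ gives

$$R(x')\le tR(x)\prod\frac{\xi+x_i'/t}{y_i}\le R(x)\sum\frac{x_i'}{y_i}. \tag{12}$$

The last step holds because the $n+1$ factors sum to $n+1$. Equality throughout requires $x'=tx$.

Fix $r_0>\inf r$ and $s\in(0,1)$. Take $x$ from Lemma 2 with $\varepsilon\le1$ so small that, by convexity, $(1-s)y(x)+sy^0\in\Omega$. Since $G(y)\ge\gamma_i^2/y_i$, the numbers $y_i(x)$ with $i\ge1$ have a positive lower bound independent of $s$.

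As $k_0=0$, inequality (11) for $k$ gives $\sum k_i/y_i(x)\le1+O(s)$. By (12), $R(k)\le r_0(1+O(s))$. Letting $s\to0$ and $r_0\to\inf r$, we obtain $R(w(H))\ge R(k)H$ for all $H$.

Next apply (12) with $x=W(H)$ and $x'=w(s)$, and integrate over $0\le s\le H$. Since $W(0)\ge0$, equation (1) gives

$$R(W(H))\ge\int_0^HR(w(s))\,ds\ge R(k)H^2/2.$$

By upper semicontinuity, $R(z)\ge R(k)$.

**Step 3: $z=k$.** Let $n\ge2$. By (1), (7) and $\gamma_i^2=k_i^2+2mk_i$, we have $G(y(k))=2m+2\sum k_i=\rho+2d$. By convexity $y(k)$ lies in the closure of $\Omega$, so (11) holds there. Hence

$$R(k)\le R(z)\le R(k)\sum z_i/y_i(k)\le R(k).$$

The equality case of (12) gives $z=k$.

Let $n=1$. Then $G(y)\le y_0+y_1+\gamma_1^2/y_1$, while $k_1+\gamma_1^2/k_1=\rho+2d$ and $k_1<\gamma_1$. So for $y_1$ slightly above $k_1$, we have $(y_0,y_1)\in\Omega$ for all small $y_0$. By (11), $z_0=0$ and $z_1\le k_1$. Also $z_1=R(z)\ge R(k)=k_1$. Again $z=k$.

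**Step 4: convergence of $w/H$.** We now know that $2W/H^2\to k$. By (2), each limit point $x$ of $w/H$ solves

$$\rho k_i=\gamma_i^2+2x_i\Big(\sum x_j-d\Big)-x_i^2\qquad(0\le i\le n).$$

The leading forms $x_i(2\sum x_j-x_i)$ have no common nonzero complex root. Indeed, if exactly $l\ge1$ entries of a root are nonzero, each equals $2\sum x_j$, which forces $2l=1$. So the complex solution set is bounded, and a bounded complex affine algebraic set is finite.

The limit set of the bounded continuous curve $w/H$, $H\ge1$, is connected. It is therefore a single point. By l'Hôpital's rule this point is $k$. ∎

### C.2 Comparison identities

Define

$$N(v,v^*)=\sum v_iv_i^*-\Big(\sum v_i\Big)\Big(\sum v_i^*\Big),\qquad N(v)=N(v,v),\qquad P_x(v)=\sum x_i\check v_i^2.$$

The form $N$ has one negative and $n$ positive directions, and $N(v,C(x)v^*)=-\sum x_i\check v_i\check v_i^*$.

For $x>0$, the matrix $C(x)$ is self-adjoint for the inner product $\sum v_iv_i^*/x_i$, and its quadratic form is $-N$. So there are coordinates $\zeta_0,\dots,\zeta_n$ with the following properties. The matrix $C(x)$ is diagonal, its first eigenvalue is $\xi(x)>0$, its other eigenvalues are negative, and $N=-\zeta_0^2+\sum_{j\ge1}\zeta_j^2$. In particular,

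$$-P_x\le\xi(x)N. \tag{13}$$

By continuity, (13) holds for all $x\ge0$.

Now put $U=W-\bar W$, $v=U'$ and $S=\sum v_i$. Unless an argument is shown, $N$ and $P_x$ are evaluated at $v$. Let $\bar f=gH+\sum b_i$ be the drift of the affine equilibrium. We use two interpolations between the equilibria:

$$\hat w=\bar w+\tfrac12v,\quad\hat f=\bar f+\tfrac12S,\qquad\tilde w=\bar w+\tfrac23v,\quad\tilde f=\bar f+\tfrac23S.$$

Both $\hat w$ and $\tilde w$ are positive. Set

$$Y=-N(U),\qquad T=\hat fN-P_{\hat w},\qquad I=\tilde fN-P_{\tilde w},\qquad a=2\rho-g>\tfrac32\rho.$$

Note that $Y=O(H^4)$ and $I=O(H^3)$ at infinity.

Subtracting the two copies of (2) gives $\rho U=Mv$, where $M=\hat f+C(\hat w)$. From this and the definitions,

$$\rho Y'=-2T,\qquad 4T=3I+\bar fN-P_{\bar w}. \tag{14}$$

The eigenvalues of $M$ are $\Lambda=\hat f+\xi(\hat w)$ and $\Lambda_1,\dots,\Lambda_n<\hat f$. In the corresponding coordinates of $v$,

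$$T=-\Lambda\zeta_0^2+\sum_{j\ge1}\Lambda_j\zeta_j^2,\qquad\rho^2Y=\Lambda^2\zeta_0^2-\sum_{j\ge1}\Lambda_j^2\zeta_j^2. \tag{15}$$

Since $T=\Lambda N-\sum_{j\ge1}(\Lambda-\Lambda_j)\zeta_j^2$, we have

$$\Lambda>0,\ N\le0,\ v\ne0\quad\Longrightarrow\quad T<0. \tag{16}$$

The key identity is

$$I'=aN+P_k. \tag{17}$$

To prove it, subtract the two copies of (3) to get $(f+C(w))v'=(\rho-g-C(k))v$. Pairing with $v$ gives

$$fN(v,v')-\sum w_i\check v_i\check v_i'=(\rho-g)N+P_k.$$

Differentiate $I$, and use $\tilde f=f-S/3$ and $\tilde w=w-v/3$:

$$I'=gN-P_k+2\big[(\rho-g)N+P_k\big]+\tfrac23\Big[(S'N-P_{v'})-\Big(SN(v,v')-\sum v_i\check v_i\check v_i'\Big)\Big].$$

Because $N(v,v^*)=\sum\check v_i\check v_i^*-n(\sum v_i)(\sum v_i^*)$, both terms in the last bracket equal $\sum\check v_i^2\check v_i'-nS^2S'$. They cancel, which proves (17) almost everywhere. Its right side is continuous, so it holds everywhere.

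### C.3 The two equilibria coincide

Consider the locally Lipschitz function

$$Z=\max(\bar f,0)\min(I,0)+2\rho aY.$$

It satisfies $Z\le2\rho aY$.

**Step 1: $N>0$ implies $I\le0$.** Suppose $N>0$ and $I>0$ at some point. While $I>0$ we have $\tilde fN\ge I>0$, so $\tilde f$ and $N$ stay positive. By (17), $I'\ge aI/\tilde f>0$. Hence these inequalities persist for all larger $H$.

By Lemma 3, $\tilde f\le g_1H$ eventually, for some $g_1\in(0,\rho/2)$. Then $I$ grows at least like $H^{a/g_1}$ with $a/g_1>3$. This contradicts $I=O(H^3)$.

**Step 2: $Z(0)\ge0$.** At $H=0$ we have $\hat f=\sum\hat w_i$ and $\tilde f=\sum\tilde w_i>0$. Thus $I\le0$, by Step 1 if $N>0$ and by definition otherwise.

Put $\pi_i=\hat w_i/\hat f\in(0,1)$. From $\frac23\hat w\le\tilde w\le\frac43\hat w$ we get

$$\frac{\tilde w_i}{\tilde f}\le\frac{2\pi_i}{1+\pi_i}\le\pi_i(2-\pi_i).$$

Expanding $\rho^2Y=-N(Mv)$ now gives

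$$\rho^2Y=-\hat f^2N+\sum\hat w_i(2\hat f-\hat w_i)\check v_i^2+\Big(\sum\hat w_i\check v_i\Big)^2\ge\frac{\hat f^2}{\tilde f}|I|.$$

Since $\hat f=\frac34\tilde f+\frac14\bar f$, we have $\hat f^2\ge\frac34\tilde f\bar f$. Therefore $2\rho aY\ge\frac94\bar f|I|$, and $Z(0)\ge0$.

**Step 3: almost everywhere on $\{\Lambda>0\}$, $Z'\ge0$, strictly where $v\ne0$.** Where $\bar f>0$ and $I<0$, the terms in $N$ from (14) and (17) cancel:

$$Z'=(g-3a)I+\bar fP_k+aP_{\bar w}>0.$$

Elsewhere the first term of $Z$ vanishes, so $Z'=-4aT$ almost everywhere there. If $N\le0$, apply (16). If $N>0$, then $I\le0$ and $I'>0$, so $I<0$ except at isolated points. Being outside the first case, we then have $\bar f\le0$, and (14) gives $T<0$.

**Step 4: $\Lambda\ge0$ implies $Z\le0$.** If $\Lambda=0$, then $Y\le0$ by (15), so $Z\le0$.

Suppose $\Lambda>0$ and $Z>0$ at some point. By Step 3, $Z$ is nondecreasing until $\Lambda$ vanishes, and therefore $\Lambda$ never vanishes afterwards. So for all large $H$,

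$$\Lambda>0\quad\text{and}\quad Y\ge c>0.$$

By Lemma 3 and (10), $M/H\to g+C(k)$ and $\Lambda/H\to\Lambda_\infty:=g+\xi(k)<\rho/2$. We reach a contradiction in each of four cases, always for large $H$. Note that $g\ge0$ requires $p_c>0$.

*(a) $g<0$.* Then $\hat f<0$, so all $\Lambda_j<0$. By (15), $\rho^2Y\le-\Lambda T$. Thus $Y'\ge2\rho Y/\Lambda$, and $Y$ grows faster than $H^4$. This is impossible.

*(b) $g\ge0$ and $n\ge2$.* Then $\Lambda_\infty>0$. Put $\eta_i=k_i/(\xi(k)+k_i)$. By (1), $\sum\eta_i=1$, so $N(\eta)<0$. The linear form $\ell(v)=N(v,\eta)/\sqrt{-N(\eta)}$ is a multiple of $\sum v_i/(\xi(k)+k_i)$. Hence $\ell(C(k)v)=\xi(k)\ell(v)$. Moreover, $\|v\|^2=N(v)+2\ell(v)^2$ is positive definite. We have

$$I=H(gN-P_k)+o(H)\|v\|^2,\qquad\rho\,\ell(U)=\Lambda_\infty H\ell(v)+o(H)\|v\|.$$

Let $K=HI+2\rho^2\ell(U)^2/\Lambda_\infty$. By (17) and (13),

$$K'=(2\rho+o(1))H\|v\|^2,\qquad K\le(\Lambda_\infty+o(1))H^2\|v\|^2.$$

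So $HK'\ge\nu K$ for some $\nu>4$. Since $K=O(H^4)$, it follows that $K\le0$ eventually. Then $\int^\infty H\|v\|^2\,dH<\infty$, so $H\|v\|\to0$ along a sequence. Along that sequence $U=Mv/\rho\to0$, contradicting $Y\ge c$.

*(c) $g>0$ and $n=1$.* Here $C(k)$ is nilpotent, and

$$HU'=\big(\rho(g+C(k))^{-1}+o(1)\big)U.$$

The limit matrix has the single eigenvalue $\rho/g>2$. In a suitable Euclidean norm, $H|U|'\ge\nu|U|$ with $\nu>2$. As $U\ne0$, this contradicts $U=O(H^2)$.

*(d) $g=0$ and $n=1$.* Now $\Lambda=o(H)$ and $\bar f$ is constant. Also $\Lambda_1=\hat f-\sqrt{\hat w_0\hat w_1}$, and the square root tends to infinity because $\hat w\ge\bar w/2$.

Where $\Lambda_1\le0$, we have $\rho^2Y\le-\Lambda T$ as in (a).

Where $\Lambda_1>0$, the drift $\hat f$ is large, so $S=2(\hat f-\bar f)\ge\hat f>\Lambda_1$. For two players $P_v=-SN/2$, so $I-T=SN/4$. Use Step 1 if $N>0$ and (16) if $N\le0$. In both cases $T\le0$ and $\Lambda_1N\le-4T$. By (15),

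$$\rho^2Y=-(\Lambda+\Lambda_1)T+\Lambda\Lambda_1N\le-6\Lambda T.$$

So $Y'\ge\rho Y/(3\Lambda)$ for all large $H$. Since $\Lambda=o(H)$, $Y$ grows faster than every power of $H$. This is impossible.

**Step 5: $U\equiv0$.** Suppose $\Lambda>0$ and $Z\ge0$ at some point. By Steps 3 and 4, $Z\equiv0$ just to its right. There $v=0$, and so $U=Mv/\rho=0$. By Step 2 this applies at $H=0$.

Let $[0,H_1]$ be the largest initial interval on which $U=0$, and suppose $H_1<\infty$. Then $v(H_1)=0$ and $Z(H_1)=0$, so $\Lambda(H_1)\le0$ by the previous paragraph. Hence $\bar f(H_1)=\hat f(H_1)<0$. Near $H_1$, therefore, $Z=2\rho aY$ and all $\Lambda_j$ are bounded away from zero.

Let $\Pi$ be the spectral projection of $M$ for the simple eigenvalue $\Lambda$. It is Lipschitz near $H_1$. Put $U^0=\Pi U$ and $U^1=U-U^0$. From $\rho U=Mv$ we get, almost everywhere near $H_1$,

$$(U^1)'=O(|U|),\qquad(U^0)'=\Pi v+O(|U|),\qquad\Lambda\,\Pi v=\rho U^0.$$

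Where $\Lambda<0$, these give $|U^0|'\le O(|U|)$. Where $\Lambda\ge0$, Step 4 gives $N(U^0)+N(U^1)=-Y\ge0$. Since $N$ is negative on the range of $\Pi$, this yields $|U^0|\le c_1|U^1|$ for a constant $c_1>0$.

Thus $\varphi=\max(|U^0|,c_1|U^1|)$ satisfies $\varphi'\le c_2\varphi$ almost everywhere near $H_1$, and $\varphi(H_1)=0$. By Gronwall's inequality $U$ vanishes beyond $H_1$, a contradiction. Hence $W=\bar W$, and $u=\bar u$ by Lemma 1.

### C.4 Dependence on the price

Raising $p_c$ raises $\Phi$ strictly at every $m$, so the largest root falls strictly. Then $g$ rises strictly, and no $k_i$, $\gamma_i$ or $A_i$ falls. By (4) every $b_i$ rises strictly. So does every effort $\bar u_i(H)$ and, by (5), every profit $\bar W_i(H)$. ∎

## Appendix D: Proof of Proposition 4

For $p^*<p_c<\bar p$ we have $\min\Phi<\kappa<\Phi(0)$. The strictly convex function $\Phi$ therefore takes the value $\kappa$ at two positive points, and these give different vectors $k$. The larger root gives an equilibrium by Proposition 1. The smaller root does so too, provided that

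$$\xi(k)-m<\rho/2. \tag{18}$$

As $p_c\uparrow\bar p$, both roots tend to the minimizer of $\Phi$, where $\xi(k)=m$. So (18) holds near $\bar p$.

Now assume $(n-1)\kappa\le n\rho$. Since $k_0=0$, Jensen's inequality in (1) gives $\xi(k)\le\frac{n-1}n\sum k_i$. Also $\sum k_i\le\Gamma$ and $\sum k_i+\Gamma=\kappa-m$, so $\sum k_i<\kappa/2$. Hence

$$\xi(k)<\frac{(n-1)\kappa}{2n}\le\frac\rho2,$$

and (18) holds for every $p_c\in(p^*,\bar p)$. ∎
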